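\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\biboptions{numbers,sort&compress}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Hs}{\mathbb H}
\newcommand{\K}{\mathcal K}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Zstar}{\mathcal Z^\star}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}
\title{Vanishing augmentation and solution selection in primal--dual dynamics with directly sampled constraints}
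\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
This work asks whether the equilibrium bias of augmented primal--dual dynamics with sampled constraints can be removed by letting the augmentation scale vanish, with no constraint estimator and one sample per iteration. The obstacle is that the bias and the stabilizing damping vanish at the same order. We consider nonsmooth convex conic problems with a bounded Karush--Kuhn--Tucker (KKT) set, square summable steps $\alpha_k$, and nonincreasing scales $\rho_k\ge\alpha_k$. When the constraint value and its Jacobian share a sample, the iterates approach the KKT set almost surely on every such problem if and only if $\rho_k\to0$ and $\sum_k\alpha_k\rho_k=\infty$. The bias survives as a selection rule: among the optimal solutions, the iteration chooses those whose sampled constraint has a centered upper bound of least variance. For fixed scales, the same analysis identifies the biased limit and proves global convergence to it. The shared sample is essential. In an example with one variable and two affine constraints, using the exact Jacobian destroys convergence.
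\end{abstract}
\end{frontmatter}

\section{Introduction}

Augmented primal--dual dynamics converge because they are damped. The saddle flow of an ordinary Lagrangian can circle a KKT point forever, whereas the augmented multiplier signal $[u+\rho c(x)]_+$ suppresses this motion at any fixed scale $\rho>0$. Liu et al.\ \citep{liu2026} showed that inserting an unbiased sample of $c(x)$ in this signal can create a stable equilibrium that is not a KKT point. They proved convergence for two remedies, a recursive estimate of the constraint and a growing batch size. Both drive the noise in the signal to zero.

The bias is produced by the augmentation itself. This suggests a third remedy, which is to keep the raw sample and let the scale $\rho_k$ tend to zero. With step $\alpha_k$, however, the augmentation removes energy in proportion to $\alpha_k\rho_k$, and the bias adds energy in proportion to the same product. A supermartingale argument needs $\sum_k\alpha_k\rho_k$ to diverge for the first effect and to converge for the second. No schedule separates them. We ask which effect prevails, and where the iterates go.

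For convex conic problems with a bounded KKT set, we obtain three results:
\begin{enumerate}
\item When the constraint value and Jacobian share a sample, we characterize the schedules for which direct sampling is exact. The conditions are $\rho_k\to0$ and $\sum_k\alpha_k\rho_k=\infty$. No smoothness, strict convexity, or strict complementarity is needed.
\item We identify the limit through a convex penalty $\Phi$ determined by the sampling law. At a fixed scale $\rho$, the iteration minimizes $f+\rho\Phi$. At a vanishing scale, it minimizes $\Phi$ over the optimal set.
\item We show that vanishing augmentation can fail if the Jacobian is exact or is sampled independently.
\end{enumerate}

The analysis starts from an energy inequality in a space of random slack variables. A minimum of finitely many distance energies gives boundedness. Two corrections of order $\rho_k$ are then added to the squared distance from the selected set. One cancels the leading term of the bias, and the other produces dissipation when the multiplier is wrong.

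\section{Related work}

The closest work is that of Liu et al.\ \citep{liu2026}. For direct sampling with a fixed batch, they prove local stability of a biased equilibrium in a scalar example and a bound on average dissipation. Their recursive method converges almost surely on smooth problems. It allows unbounded KKT sets and more general observation errors than we do, and Sections~\ref{sec:method} and~\ref{sec:example} show that direct sampling can fail in both situations. A vanishing scale is mentioned as a possible remedy in \citep{rcml}; we know of no convergence theorem for it. Bos\'ak et al.\ \citep{bosak} bound the mini-batch bias of a related multiplier method. Their convergence result does not assert feasibility or complementarity.

For expectation constraints, Zhang et al.\ \citep{zhang} and Yan and Xu \citep{yan} obtain errors of order $T^{-1/2}$ for averaged outputs. Guarantees for current iterates have been obtained by changing the update, for instance through Tikhonov regularization \citep{koshal}, constraint extrapolation \citep{boob}, or perturbation of the saddle function \citep{zheng}. Our product condition resembles one used by Hsieh et al.\ \citep{hsieh} for unconstrained smooth extragradient with two step sizes. There the energy error is of higher order than the damping and is assumed summable. Here it has the same order and is not summable.

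Selection by a slowly vanishing penalty is classical in minimization \citep{attouch,cabot}, and our scalar comparison lemma follows the last exit argument of Cabot \citep{cabot}. In that setting the unperturbed dynamics already converge, while here they may cycle. We also use the slack representation of the augmented Lagrangian \citep{rockafellar}, perturbed energies \citep{kushner}, and the Moreau envelope as a measure of progress \citep{davis}.

\section{Mean augmented primal--dual dynamics}

\subsection{Convex constraints and sampled feedback}

Let $\K\subseteq\R^m$ be a closed convex cone with dual cone $\Ccal\coloneqq\K^*$. Write $a\preceq b$ if $b-a\in\K$, and let $P$ be the Euclidean projection onto $\Ccal$. For a random element $\xi$ and a measurable map $h$, the problem is
\[
\min_{x\in\R^n}f(x)\quad\text{subject to}\quad c(x)\coloneqq\E_\xi h(x;\xi)\preceq0.
\]
The element $\xi$ may represent a batch of fixed size. Let $\Hs$ be the Hilbert space of square integrable $\R^m$-valued functions of $\xi$, with inner product $\langle\cdot,\cdot\rangle_2$ and norm $\|\cdot\|_2$. We write $h(x)$ for $h(x;\cdot)$.

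Let $f_*$ be the optimal value and $X^\star$ the optimal set. With $L(x,u)\coloneqq f(x)+\langle u,c(x)\rangle$, the multiplier set and the KKT set are
\[
U^\star\coloneqq\{u\in\Ccal:\inf_xL(x,u)=f_*\},\qquad\Zstar\coloneqq X^\star\times U^\star.
\]

\begin{assumption}[Convexity and bounded KKT set]\label{ass:convex}
The function $f:\R^n\to\R$ is convex, and so is $\langle u,h(\cdot;\xi)\rangle$ for every $\xi$ and $u\in\Ccal$. The map $x\mapsto h(x)$ is Lipschitz from $\R^n$ to $\Hs$. The set $\Zstar$ is nonempty and bounded.
\end{assumption}

This assumption is in force throughout. The letter $C$ denotes deterministic constants that do not depend on the state or the iteration index.

\begin{lemma}[Primal and dual growth]\label{lem:growth}
There are points $y_1,\ldots,y_N\in\R^n$ and a constant $\nu>0$ such that
\begin{align}
\|x\|&\le C\bigl(1+[f(x)-f_*]_++\dist(c(x),-\K)\bigr)&&(x\in\R^n),\label{eq:pgrowth}\\
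\min_j\langle u,c(y_j)\rangle&\le-\nu\|u\|&&(u\in\Ccal).\label{eq:dgrowth}
\end{align}
\end{lemma}

\begin{proof}
The distance in \eqref{eq:pgrowth} is the maximum of $\langle u,c(x)\rangle$ over $u\in\Ccal$ with $\|u\|\le1$. Thus $[f-f_*]_++\dist(c,-\K)$ is convex and nonnegative, with bounded zero set $X^\star$. It therefore grows at least linearly.

For each unit vector $u\in\Ccal$, some $y$ satisfies $\langle u,c(y)\rangle<0$. Otherwise $U^\star+tu\subseteq U^\star$ for all $t>0$, contrary to boundedness. Compactness of the set of these unit vectors gives \eqref{eq:dgrowth}.
\end{proof}

For $\rho>0$ and $z=(x,u)\in\R^n\times\Ccal$, define the sampled signal and its scaled increment by
\[
\Lambda_\rho(z)\coloneqq P(u+\rho h(x)),\qquad Z_\rho(z)\coloneqq\frac{\Lambda_\rho(z)-u}{\rho}.
\]
Both belong to $\Hs$. For any $w$, the vector $w-P(w)$ lies in $-\K$ and is orthogonal to $P(w)$. Also, $P$ is nonexpansive and fixes $u$. Hence, for every $\xi$,
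\begin{equation}\label{eq:moreau}
h(x)\preceq Z_\rho(z),\quad\langle\Lambda_\rho(z),h(x)-Z_\rho(z)\rangle=0,\quad\|Z_\rho(z)\|\le\|h(x)\|.
\end{equation}
A \emph{mean direction} at $z$ with scale $\rho$ is a vector $F=(-G,\E_\xi Z_\rho(z))$, where $G$ is a subgradient at $x$ of the convex function $y\mapsto f(y)+\langle\Lambda_\rho(z),h(y)\rangle_2$. The state $z$ is an \emph{equilibrium} if zero is a mean direction.

\subsection{An energy inequality with random slacks}

Define
\[
\begin{aligned}
\Ecal&\coloneqq\{(x,Z)\in\R^n\times\Hs:h(x)\preceq Z\text{ almost surely}\},\\
\ell_\rho(x,Z;u)&\coloneqq f(x)+\langle u,\E_\xi Z\rangle+\frac\rho2\|Z\|_2^2\qquad(\rho\ge0).
\end{aligned}
\]
The set $\Ecal$ is closed and convex, and hence weakly closed.

\begin{lemma}[Energy inequality]\label{lem:energy}
Let $F$ be a mean direction at $z=(x,u)$ with scale $\rho$, and put $Z=Z_\rho(z)$. For all $(y,Y)\in\Ecal$ and $v\in\R^m$,
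\begin{equation}\label{eq:energy}
\langle F,z-(y,v)\rangle\le\ell_\rho(y,Y;u)-\ell_\rho(x,Z;v)-\frac\rho2\|Z-Y\|_2^2.
\end{equation}
\end{lemma}

\begin{proof}
Since $\Lambda_\rho(z)=u+\rho Z$ takes values in $\Ccal$, the subgradient inequality and \eqref{eq:moreau} give
\[
\langle G,y-x\rangle\le f(y)-f(x)+\langle u+\rho Z,Y-Z\rangle_2.
\]
Add $\langle\E_\xi Z,u-v\rangle$ and use $2\langle Z,Y-Z\rangle_2=\|Y\|_2^2-\|Z\|_2^2-\|Z-Y\|_2^2$.
\end{proof}

Taking $(y,v)=z$ shows that $Z_\rho(z)$ is the unique minimizer of $\ell_\rho(x,\cdot\,;u)$ among the slacks $Y$ with $(x,Y)\in\Ecal$.

\section{Equilibrium bias as an implicit penalty}\label{sec:penalty}

Let $\Ecal^0\coloneqq\{(x,Z)\in\Ecal:\E_\xi Z=0\}$ and define
\begin{equation}\label{eq:phi}
\Phi(x)\coloneqq\inf\left\{\tfrac12\|Z\|_2^2:(x,Z)\in\Ecal^0\right\}.
\end{equation}
Thus $2\Phi(x)$ is the least variance of a centered upper bound for the sampled constraint. The function $\Phi$ is convex and equals $+\infty$ at infeasible points. At feasible points, the infimum is attained and $\Phi(x)\le\frac12\|h(x)-c(x)\|_2^2$, with equality if $\K=\{0\}$. It vanishes exactly when $h(x;\xi)\preceq0$ almost surely.

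Put $p(0)\coloneqq f_*$ and $X_0\coloneqq\argmin_{X^\star}\Phi$, and let $\Phi_*\coloneqq\inf_{X^\star}\Phi$. For $\rho>0$, put
\[
p(\rho)\coloneqq\inf(f+\rho\Phi),\quad X_\rho\coloneqq\argmin(f+\rho\Phi),\quad\Delta(\rho)\coloneqq\Phi_*-\frac{p(\rho)-f_*}{\rho}.
\]
For all $\rho\ge0$, define
\[
U_\rho\coloneqq\{u\in\R^m:\ell_\rho(\cdot\,;u)\ge p(\rho)\text{ on }\Ecal\},\qquad S_\rho\coloneqq X_\rho\times U_\rho.
\]

\begin{proposition}[Equilibria and their limit]\label{prop:eq}
The following statements hold.
\begin{enumerate}
\item[(a)] For $\rho\ge0$, the set $S_\rho$ is a nonempty compact convex subset of $\R^n\times\Ccal$. There is a centered $\bar Z_\rho\in\Hs$ that attains \eqref{eq:phi} at every $x\in X_\rho$, and
\begin{equation}\label{eq:Xrho}
X_\rho=\left\{x:(x,\bar Z_\rho)\in\Ecal,\ f(x)+\tfrac\rho2\|\bar Z_\rho\|_2^2=p(\rho)\right\}.
\end{equation}
Moreover, $\|u\|\le C(1+\rho)$ on $U_\rho$, and $U_0=U^\star$. In particular, $S_0\subseteq\Zstar$.
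\item[(b)] For $\rho>0$, the set of equilibria is $S_\rho$, and $Z_\rho=\bar Z_\rho$ on this set. Every $x\in X_\rho$ is feasible and satisfies $f(x)-f_*\le\rho\Phi_*/2$.
\item[(c)] The function $\Delta$ is nonnegative and nondecreasing, and $\Delta(\rho)\to0$ as $\rho\downarrow0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For $\rho>0$, minimize $f(x)+\frac\rho2\|Z\|_2^2$ over $\Ecal^0$. For $\rho=0$, minimize $\|Z\|_2^2$ over $\Ecal^0\cap\{f\le f_*\}$. By \eqref{eq:pgrowth}, both convex problems have bounded sublevel sets. Their solution sets are therefore nonempty, convex, and weakly compact. Strict convexity in $Z$ makes the slack unique, which gives \eqref{eq:Xrho}.

Consider the convex value function
\[
b\mapsto\inf\left\{f(x)+\tfrac\rho2\|Z\|_2^2:(x,Z)\in\Ecal,\ \E_\xi Z=b\right\}.
\]
Its domain $c(\R^n)+\K$ contains zero in its interior, since a separating vector would lie in $\Ccal$ and violate \eqref{eq:dgrowth}. Its value at zero is $p(\rho)$, so it has a subgradient there. The negatives of these subgradients form the closed convex set $U_\rho$.

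If $(x,u)\in S_\rho$, then $(x,\bar Z_\rho)$ minimizes $\ell_\rho(\cdot\,;u)$ on $\Ecal$. Adding a small constant vector of $\K$ to $\bar Z_\rho$ shows that $u\in\Ccal$. The inequalities $\ell_\rho(y_j,h(y_j);u)\ge f_*$ and \eqref{eq:dgrowth} bound $\|u\|$. For $u\in\Ccal$, the minimum of $\ell_0(x,\cdot\,;u)$ over the slacks is $L(x,u)$. Hence $U_0=U^\star$.

(b) At an equilibrium $z$, the slack $Z=Z_\rho(z)$ is centered. By \eqref{eq:energy} with $v=u$, the pair $(x,Z)$ minimizes $\ell_\rho(\cdot\,;u)$ on $\Ecal$. Hence $z\in S_\rho$.

Conversely, let $z\in S_\rho$. The observation after Lemma~\ref{lem:energy} gives $Z_\rho(z)=\bar Z_\rho$, which is centered. Optimality along the segment from $(x,\bar Z_\rho)$ to $(y,h(y))$ gives
\[
f(y)-f(x)+\langle\Lambda_\rho(z),h(y)-\bar Z_\rho\rangle_2\ge0.
\]
By \eqref{eq:moreau}, we may replace $\bar Z_\rho$ by $h(x)$ here. Thus $G=0$ is allowed, and $z$ is an equilibrium. Finally, \eqref{eq:energy} with $F=0$, $y\in X_0$, and $Y=\bar Z_0$ yields
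\[
f(x)-f_*\le\rho\langle\bar Z_\rho,\bar Z_0-\bar Z_\rho\rangle_2\le\tfrac\rho4\|\bar Z_0\|_2^2=\tfrac\rho2\Phi_*.
\]

(c) The function $p$ is concave, so $\Delta$ is nondecreasing. For $x^\rho\in X_\rho$, we have $f_*+\rho\Phi(x^\rho)\le p(\rho)\le f_*+\rho\Phi_*$. Therefore
\begin{equation}\label{eq:Delta}
0\le\Delta(\rho)\le\Phi_*-\tfrac12\|\bar Z_\rho\|_2^2.
\end{equation}
As $\rho\downarrow0$, the pairs $(x^\rho,\bar Z_\rho)$ stay bounded and $f(x^\rho)\to f_*$. Every weak accumulation point lies in $\Ecal^0\cap\{f\le f_*\}$. Thus $\liminf\frac12\|\bar Z_\rho\|_2^2\ge\Phi_*$, and $\Delta(\rho)\to0$.
\end{proof}

For a scalar inequality observed with equally likely errors $\pm\tau$, the penalty is $\Phi(x)=\frac12[c(x)+\tau]_+^2$ on the feasible set. Take $c(x)=x$, $\rho=1$, and $f(x)=x^2/2-ax$ with $0<a<\tau$. The minimizer of $f+\Phi$ is $(a-\tau)/2$, which is the biased equilibrium in \citep[Proposition~4.3]{liu2026}. The choice $f(x)=-\rho\tau x/2$ gives equality in the bound of part~(b).

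\section{Direct sampling with a varying augmentation}\label{sec:method}

\subsection{Observations and schedules}

Let $\Fcal_k$ denote the history before iteration $k$, and write $\E_k\coloneqq\E[\cdot\mid\Fcal_k]$.

\begin{assumption}[Shared constraint sample]\label{ass:oracle}
The constraint observation is $\hat c_k=h(x_k;\xi_k)$, where $\xi_k$ is a copy of $\xi$ independent of $\Fcal_k$. The derivative observations satisfy $\E_k\hat g_k\in\partial f(x_k)$ and
\[
\hat c_k+\E[\hat J_k\mid\Fcal_k,\xi_k](y-x_k)\preceq h(y;\xi_k)\quad\text{for all }y\in\R^n.
\]
For some constant $M$,
\[
\E_k\|\hat J_k\|^2\le M,\qquad\E_k\bigl[\|\hat g_k\|^2+\|\hat J_k\|^2\|\hat c_k\|^2\bigr]\le M(1+\|x_k\|^2).
\]
\end{assumption}

The main case is that $\hat J_k$ is the Jacobian, or a subgradient matrix, of $h(\cdot;\xi_k)$. The assumption also covers additive errors $h(x;\xi)=c(x)+\xi$ with an exact or independently perturbed Jacobian.

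A deterministic schedule $(\alpha_k,\rho_k)$ is \emph{admissible} if
\[
0<\alpha_k\le\rho_k,\qquad\rho_{k+1}\le\rho_k,\qquad\sum_k\alpha_k^2<\infty.
\]
We write $\bar\rho\coloneqq\lim_k\rho_k$.

\subsection{Iteration and convergence theorem}

From a deterministic state $z_0=(x_0,u_0)\in\R^n\times\Ccal$, iterate
\begin{equation}\label{eq:alg}
\begin{aligned}
\hat\lambda_k&\coloneqq P(u_k+\rho_k\hat c_k),\\
x_{k+1}&\coloneqq x_k-\alpha_k(\hat g_k+\hat J_k^\top\hat\lambda_k),\\
u_{k+1}&\coloneqq u_k+\frac{\alpha_k}{\rho_k}(\hat\lambda_k-u_k).
\end{aligned}
\end{equation}
This is gradient descent--ascent on the sampled augmented Lagrangian. The condition $\alpha_k\le\rho_k$ keeps $u_k$ in $\Ccal$. The directly sampled iteration of \citep{liu2026} has a metric $D$ and a gain $\kappa$. Multiplying $h$ and $\K$ by $(\kappa D)^{1/2}$, and $u$ by its inverse, turns it into \eqref{eq:alg} with $\rho_k=1/\kappa$.

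\begin{theorem}[Almost sure convergence and selection]\label{thm:main}
Let Assumptions~\ref{ass:convex} and~\ref{ass:oracle} hold, and let the schedule be admissible. Then $z_k=(x_k,u_k)$ is almost surely bounded. If $\sum_k\alpha_k\rho_k=\infty$, then
\begin{equation}\label{eq:main}
\dist(z_k,S_{\bar\rho})\longrightarrow0\quad\text{almost surely}.
\end{equation}
In particular, when $\bar\rho=0$, every accumulation point is a KKT point whose primal part minimizes $\Phi$ over $X^\star$.

Suppose in addition that $\rho_k$ is constant, or that $\bar\rho=0$ and
\begin{equation}\label{eq:point}
\sum_k\alpha_k\rho_k\Delta(\sqrt{\rho_k})<\infty.
\end{equation}
Then $z_k$ converges almost surely to a random point of $S_{\bar\rho}$.
\end{theorem}

\begin{corollary}[Exact schedules]\label{cor:iff}
An admissible schedule gives $\dist(z_k,\Zstar)\to0$ almost surely, for all initial states and all problems and observations satisfying Assumptions~\ref{ass:convex} and~\ref{ass:oracle}, if and only if
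\[
\rho_k\to0\qquad\text{and}\qquad\sum_k\alpha_k\rho_k=\infty.
\]
\end{corollary}

\begin{proof}
Sufficiency follows from \eqref{eq:main}. Suppose $\sum_k\alpha_k\rho_k<\infty$. Take $n=m=1$, $f=0$, $\K=\{0\}$, and $h(x)=x/\rho_0$, without noise. Then $\Zstar=\{0\}$, and step $k$ is a linear map with determinant $1-\alpha_k(\rho_k-\alpha_k)/\rho_0^2\in[3/4,1]$. The product of these determinants has a positive limit, so some orbit does not tend to zero.

If the series diverges and $\bar\rho>0$, take $f(x)=-\bar\rho x/2$, $\K=\R_+$, and $h=x\pm1$ with equal probabilities. Then $X^\star=\{0\}$, while \eqref{eq:main} gives $x_k\to-1/2$.
\end{proof}

For admissible power schedules $\alpha_k\asymp k^{-a}$ and $\rho_k\asymp k^{-b}$, the criterion reads $0<b\le1-a$. The next result gives one schedule for which \eqref{eq:point} holds on two broad classes. It is proved in the appendix.

\begin{corollary}[Convergence to a single point]\label{cor:point}
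Under Assumptions~\ref{ass:convex} and~\ref{ass:oracle}, let
\begin{equation}\label{eq:schedule}
\rho_k=(k+3)^{-1/2},\qquad\alpha_k=\rho_k/\log(k+3).
\end{equation}
Then $z_k$ converges almost surely to a point of $S_0$ in each of the following cases.
\begin{enumerate}
\item[(i)] The element $\xi$ takes finitely many values, and $f$, $\K$, and each $h(\cdot;\xi)$ are semialgebraic.
\item[(ii)] The cone is $\{0\}^{m_e}\times\R_+^{m_i}$, the maps $f$ and $c$ are subanalytic, and $\E_\xi\|h(x;\xi)\|^\gamma$ is locally bounded in $x$ for some $\gamma>2$.
\end{enumerate}
\end{corollary}

To illustrate the selection, take $f=0$ and the two inequalities $h_1=x-1\pm2$ and $h_2=-x-1\pm1$, with equally likely signs. Every point of $[-1,1]$ is optimal, and $\Phi(x)=\frac12(x+1)^2+\frac12[-x]_+^2$ there. Every exact schedule gives $x_k\to-1/2$ almost surely, from every initial state.

Boundedness of $\Zstar$ cannot be omitted from the theorem. Take $f=0$, $\K=\R_+$, and $h=x+\xi$ with $\xi$ standard normal and exact derivatives. Then $x_{k+1}\le x_k-\alpha_k\rho_k[x_k+\xi_k]_+$. If $\sum_k\alpha_k\rho_k=\infty$, then $\sum_k\alpha_k\rho_k[\xi_k-R]_+=\infty$ almost surely for every $R$. Hence $x_k\to-\infty$.

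\section{Convergence analysis}

Write \eqref{eq:alg} as $z_{k+1}=z_k+\alpha_k\hat F_k$, and put $F_k\coloneqq\E_k\hat F_k$. Pairing the inequality in Assumption~\ref{ass:oracle} with $\hat\lambda_k\in\Ccal$ and applying $\E_k$ shows that $F_k$ is a mean direction at $z_k$ with scale $\rho_k$. By \eqref{eq:moreau}, the dual part of $\hat F_k$ has norm at most $\|\hat c_k\|$. Also $\|\hat\lambda_k\|\le\|u_k\|+\rho_0\|\hat c_k\|$. Hence
\begin{equation}\label{eq:moment}
\E_k\|\hat F_k\|^2\le C(1+\|z_k\|^2).
\end{equation}

\subsection{Two pathwise estimates}

\begin{lemma}[Scalar comparison]\label{lem:scalar}
Let $\omega_k\ge0$ tend to zero, let $\sum_ke_k$ converge, and let $b\ge0$. Suppose that, for all large $k$,
\[
H_{k+1}\le H_k+e_k+\begin{cases}C\omega_k,&H_k\le a,\\-b\omega_k,&H_k>a.\end{cases}
\]
Then $H_k$ is bounded above. If $b>0$ and $\sum_k\omega_k=\infty$, then $\limsup_kH_k\le a$.
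\end{lemma}

\begin{proof}
If $H_k>a$ for all large $k$, summation gives an upper bound. Under the additional conditions it gives $H_k\to-\infty$, a contradiction. Otherwise, for large $k$ with $H_k>a$, let $j<k$ be the last index with $H_j\le a$. Then $H_k\le a+C\omega_j+\sum_{i=j}^{k-1}e_i$, and $j\to\infty$ as $k\to\infty$.
\end{proof}

Define the $1$-Lipschitz function $V(w)\coloneqq\log(1+\frac12\|w\|^2)$.

\begin{lemma}[Logarithmic distance]\label{lem:log}
Let $q_k$ be $\Fcal_k$-measurable with $\|q_k\|\le C$. There is an almost surely convergent series $\sum_ke_k$ such that
\[
V(z_{k+1}-q_k)\le V(z_k-q_k)+\alpha_k\frac{\langle F_k,z_k-q_k\rangle}{1+\frac12\|z_k-q_k\|^2}+e_k.
\]
\end{lemma}

\begin{proof}
Concavity of the logarithm gives the inequality with
\[
e_k\coloneqq\frac{\alpha_k\langle\hat F_k-F_k,z_k-q_k\rangle}{1+\frac12\|z_k-q_k\|^2}+\frac{\frac12\alpha_k^2\|\hat F_k\|^2}{1+\frac12\|z_k-q_k\|^2}.
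\]
By \eqref{eq:moment}, the first term is a martingale difference with variance at most $C\alpha_k^2$. The second is nonnegative with mean at most $C\alpha_k^2$. Both series converge almost surely.
\end{proof}

\subsection{A minimum of energies for stability}

The distance from a fixed KKT point need not decrease, even far from $\Zstar$. We therefore use several nearby reference points and measure the distance to the closest one.

\begin{lemma}[Boundedness]\label{lem:bounded}
For every admissible schedule, $\sup_k\|z_k\|<\infty$ almost surely.
\end{lemma}

\begin{proof}
Fix $z_*=(x_*,u_*)\in S_0$. For $t\in(0,1]$ and the points $y_j$ of Lemma~\ref{lem:growth}, define
\[
\zeta_j\coloneqq(y_j-x_*,-c(y_j)),\qquad q^j(t)\coloneqq z_*+t\zeta_j.
\]
Let $F$ be a mean direction at $z$ with scale $\rho\le\rho_0$. Put $Z=Z_\rho(z)$ and $Q\coloneqq\ell_0(x,Z;u_*)-f_*\ge0$. Since $c(x)\preceq\E_\xi Z$ and $f(x)-f_*\le Q+\|u_*\|\|Z\|_2$, inequality \eqref{eq:pgrowth} gives $\|x\|\le C(1+Q+\|Z\|_2)$.

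Let $j$ minimize $\|z-q^j(t)\|$. Equivalently, $j$ minimizes
\[
\langle u-u_*,c(y_j)\rangle-\langle x-x_*,y_j-x_*\rangle+\tfrac t2\|\zeta_j\|^2.
\]
Comparison with the index supplied by \eqref{eq:dgrowth} gives
\[
\langle u,c(y_j)\rangle\le-\nu\|u\|+C(1+\|x\|)\le-\nu\|z\|+C(1+Q+\|Z\|_2).
\]
Apply \eqref{eq:energy} with
\[
(y,Y)=(1-t)(x_*,\bar Z_0)+t(y_j,h(y_j)),\qquad v=u_*-tc(y_j).
\]
Here $f(y)\le f_*+Ct$, $\E_\xi Y=tc(y_j)$, and $\|Y\|_2\le C$. For a constant $C_1\ge1$ independent of $t$ and $\rho$, we obtain
\[
\langle F,z-q^j(t)\rangle\le-Q-\tfrac\rho2\|Z\|_2^2+C\rho-t\nu\|z\|+tC_1(1+Q+\|Z\|_2).
\]
Set $t=\sigma\rho$ with $\sigma\coloneqq1/(C_1\rho_0)$. The first two terms absorb $tC_1(Q+\|Z\|_2)$ up to $C\rho$, so
\begin{equation}\label{eq:inward}
\langle F,z-q^j(\sigma\rho)\rangle\le\rho(C-\sigma\nu\|z\|).
\end{equation}

Let $H_k\coloneqq\min_jV(z_k-q^j(\sigma\rho_k))$. Apply Lemma~\ref{lem:log} to the minimizing reference point of least index. By \eqref{eq:inward} and the Lipschitz property of $V$,
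\[
H_{k+1}\le H_k+\alpha_k\rho_k(C-\sigma\nu\|z_k\|)\exp(-H_k)+e_k+C(\rho_k-\rho_{k+1}).
\]
The drift term is at most $C\alpha_k\rho_k$, and it is nonpositive once $H_k$ exceeds a fixed level. The last two terms form a convergent series. Lemma~\ref{lem:scalar} with $b=0$ completes the proof.
\end{proof}

\subsection{Two corrections to the distance energy}

Write $S=S_{\bar\rho}$ and $\bar Z=\bar Z_{\bar\rho}$. For a state $z=(x,u)$, let $\bar z=(\bar x,\bar u)$ be its projection onto $S$. Define
\[
W(z)\coloneqq\tfrac12\dist(z,S)^2,\qquad Q(z,Z)\coloneqq\ell_{\bar\rho}(x,Z;\bar u)-p(\bar\rho).
\]
The gradient $\nabla W(z)=z-\bar z$ is Lipschitz, and $Q\ge0$ whenever $(x,Z)\in\Ecal$. The first correction reduces the bias to an arbitrarily small multiple of $\rho$ while retaining damping of order $\rho$.

\begin{lemma}[Cancellation of the bias]\label{lem:cancel}
For every $\delta>0$, there is a function $\psi$ with Lipschitz gradient, equal to zero if $\bar\rho>0$, with the following property. For all positive $\rho\ge\bar\rho$ sufficiently close to $\bar\rho$, all $z\in\R^n\times\Ccal$, and all mean directions $F$ at $z$,
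\[
\langle F,\nabla W(z)+\rho\nabla\psi(z)\rangle\le\delta\rho-\tfrac12Q(z,Z)-\tfrac\rho2\|Z-\bar Z\|_2^2,\qquad Z=Z_\rho(z).
\]
\end{lemma}

\begin{proof}
If $\bar\rho>0$, inequality \eqref{eq:energy} with $(y,Y,v)=(\bar x,\bar Z,\bar u)$ gives
\begin{equation}\label{eq:fixed}
\langle F,z-\bar z\rangle\le\tfrac{\rho-\bar\rho}2\|\bar Z\|_2^2-Q-\tfrac\rho2\|Z-\bar Z\|_2^2,
\end{equation}
which suffices.

Let $\bar\rho=0$. For $r\ge\rho$, choose $u^r\in U_r$, and put $t\coloneqq\rho/r$ and $v\coloneqq(1-t)\bar u+tu^r$. The function $\ell$ is jointly affine in the scale and the multiplier. Therefore
\[
\begin{aligned}
\ell_\rho(x,Z;v)&=(1-t)\ell_0(x,Z;\bar u)+t\ell_r(x,Z;u^r)\\
&\ge(1-t)(f_*+Q)+tp(r)\\
&=f_*+(1-t)Q+\rho\bigl(\Phi_*-\Delta(r)\bigr).
\end{aligned}
\]
On the other hand, $\ell_\rho(\bar x,\bar Z;u)=f_*+\rho\Phi_*$, because $\bar x\in X_0$. The terms $\rho\Phi_*$ cancel in \eqref{eq:energy}, leaving
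\begin{equation}\label{eq:cancel}
\langle F,z-(\bar x,v)\rangle\le\rho\Delta(r)-(1-t)Q-\tfrac\rho2\|Z-\bar Z\|_2^2.
\end{equation}
By Proposition~\ref{prop:eq}(c), we can fix $r$ with $\Delta(r)\le\delta$. Define
\[
\psi(z)\coloneqq\frac1{2r}\left(\|u-u^r\|^2-\dist(u,U^\star)^2\right).
\]
Then $\nabla\psi=(0,(\bar u-u^r)/r)$, so $\nabla W+\rho\nabla\psi=z-(\bar x,v)$. The claim follows for $\rho\le r/2$.
\end{proof}

Inequalities \eqref{eq:fixed} and \eqref{eq:cancel} did not use that $\bar z$ is the projection of $z$. They hold for every $\bar z\in S$, with $Q\ge0$ defined from that point.

The dissipation in Lemma~\ref{lem:cancel} can vanish at a wrong multiplier. The second correction is the Moreau envelope
\[
\varphi(z)\coloneqq\min_{(y,Y)\in\Ecal}\left\{\ell_{\bar\rho}(y,Y;u)+\tfrac12\|y-x\|^2\right\},\qquad z\in\R^n\times\Ccal.
\]
For $(x,Z)\in\Ecal$, put $\Gamma(z,Z)\coloneqq\ell_{\bar\rho}(x,Z;u)-\varphi(z)\ge0$. Let $B_R$ denote the set of $z\in\R^n\times\Ccal$ with $\|z\|\le R$.

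\begin{lemma}[Dissipation at a wrong multiplier]\label{lem:detect}
The function $\varphi$ is continuous, and there is a continuous field $\varphi'$ on $\R^n\times\Ccal$ such that
\begin{equation}\label{eq:upper}
\varphi(z')\le\varphi(z)+\langle\varphi'(z),z'-z\rangle+\tfrac12\|z'-z\|^2.
\end{equation}
For every $R$, there is $C_R$ such that every mean direction at $z\in B_R$ with scale $\rho\ge\bar\rho$ satisfies
\begin{equation}\label{eq:envelope}
\langle F,\varphi'(z)\rangle\le-\Gamma(z,Z)+C_R\bigl(\|Z-\bar Z\|_2+\rho-\bar\rho\bigr),\qquad Z=Z_\rho(z).
\end{equation}
For every $R$ and $\epsilon>0$, there is $\mu>0$ such that
\begin{equation}\label{eq:mu}
Q(z,Z)+\|Z-\bar Z\|_2^2+\Gamma(z,Z)\ge\mu
\end{equation}
whenever $z\in B_R$, $W(z)\ge\epsilon$, and $(x,Z)\in\Ecal$.
\end{lemma}

\begin{proof}
For fixed $y$, a minimizing slack is $Y=Z_{\bar\rho}(y,u)$ if $\bar\rho>0$, and $Y=h(y)$ if $\bar\rho=0$. In both cases $Y$ depends continuously on $(y,u)$, and $\|Y\|_2\le\|h(y)\|_2$. The resulting value of $\ell_{\bar\rho}$ is continuous in $(y,u)$, convex in $y$, and at least $L(y,u)$. For bounded $u$, it is thus at least $-C(1+\|y\|)$. Hence the minimizing $y$ is unique, locally bounded, and continuous in $z$, and $\varphi$ is continuous.

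Set $\varphi'(z)\coloneqq(x-y,\E_\xi Y)$. Using the same pair $(y,Y)$ at $z'$ proves \eqref{eq:upper}. By \eqref{eq:energy} with $v=u$,
\[
\begin{aligned}
\langle F,\varphi'(z)\rangle&=\langle F,z-(y,u)\rangle+\langle\E_\xi Z,\E_\xi Y\rangle\\
&\le\varphi(z)+\tfrac{\rho-\bar\rho}2\|Y\|_2^2-\ell_{\bar\rho}(x,Z;u)+\|Y\|_2\|\E_\xi Z\|.
\end{aligned}
\]
Since $\bar Z$ is centered, $\|\E_\xi Z\|\le\|Z-\bar Z\|_2$. This proves \eqref{eq:envelope}.

Suppose the left side of \eqref{eq:mu} tends to zero along a sequence $(z^i,Z^i)$ satisfying the stated conditions. Passing to a subsequence, $z^i\to z=(x,u)$ with $W(z)\ge\epsilon$. Also $Z^i\to\bar Z$ in $\Hs$, so $(x,\bar Z)\in\Ecal$. From $Q\to0$ we obtain $f(x)+\frac{\bar\rho}2\|\bar Z\|_2^2=p(\bar\rho)$. Thus $x\in X_{\bar\rho}$ by \eqref{eq:Xrho}. From $\Gamma\to0$ we obtain
\[
p(\bar\rho)=\ell_{\bar\rho}(x,\bar Z;u)\le\ell_{\bar\rho}(y,Y;u)+\tfrac12\|y-x\|^2\quad\text{for all }(y,Y)\in\Ecal.
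\]
Apply this inequality to $(1-t)(x,\bar Z)+t(y,Y)$, use convexity, divide by $t$, and let $t\downarrow0$. The quadratic term disappears, so $u\in U_{\bar\rho}$. Then $W(z)=0$, a contradiction.
\end{proof}

\subsection{From boundedness to the selected set}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Boundedness is Lemma~\ref{lem:bounded}. Assume $\sum_k\alpha_k\rho_k=\infty$. Fix $R$ and $\epsilon>0$, and take $C_R$ and $\mu$ from Lemma~\ref{lem:detect}. Choose $\eta>0$ such that
\[
\eta\le\min\left\{\tfrac14,\tfrac1{2\rho_0}\right\},\qquad\eta C_R^2\le\tfrac\mu4,\qquad\eta\rho_0\sup_{B_R}|\varphi|\le\tfrac\epsilon2.
\]
Then take $\psi$ from Lemma~\ref{lem:cancel} with $\delta=\eta\mu/4$. Put $\chi\coloneqq\psi+\eta\varphi$ and $\chi'\coloneqq\nabla\psi+\eta\varphi'$. Either $\psi=0$ or $\rho_k\to0$. Hence, for all large $k$,
\begin{equation}\label{eq:small}
\rho_k\sup_{B_R}|\chi|\le\epsilon,\qquad C_R(\rho_k-\bar\rho)\le\mu/4.
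\end{equation}

Let $d_k\coloneqq\nabla W(z_k)+\rho_k\chi'(z_k)$ and $s_k\coloneqq\|Z_{\rho_k}(z_k)-\bar Z\|_2$. Write $Q_k$ and $\Gamma_k$ for the values at $(z_k,Z_{\rho_k}(z_k))$. For large $k$ with $z_k\in B_R$, the two lemmas and $\eta C_Rs_k\le s_k^2/4+\eta^2C_R^2$ give
\begin{equation}\label{eq:drift}
\begin{aligned}
\frac{\langle F_k,d_k\rangle}{\rho_k}&\le\delta-\frac{Q_k}{2\rho_0}-\frac{s_k^2}2-\eta\Gamma_k+\eta C_R(s_k+\rho_k-\bar\rho)\\
&\le\eta\left(\tfrac34\mu-Q_k-s_k^2-\Gamma_k\right).
\end{aligned}
\end{equation}

Define $H_k\coloneqq W(z_k)+\rho_k\chi(z_k)$. The Lipschitz gradients of $W$ and $\psi$, together with \eqref{eq:upper}, yield $H_{k+1}\le H_k+\alpha_k\langle F_k,d_k\rangle+e_k$, where
\[
e_k\coloneqq\alpha_k\langle\hat F_k-F_k,d_k\rangle+C\alpha_k^2\|\hat F_k\|^2+(\rho_{k+1}-\rho_k)\chi(z_{k+1}).
\]
After multiplication by the indicator of $\{z_k\in B_R\}$, the first two terms form almost surely convergent series, as in Lemma~\ref{lem:log}. On the event $\{\sup_k\|z_k\|\le R\}$, the third term is absolutely summable. Thus $\sum_ke_k$ converges almost surely on this event.

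On the same event, $H_k>2\epsilon$ implies $W(z_k)\ge\epsilon$ for large $k$, by \eqref{eq:small}. In that case \eqref{eq:mu} bounds the right side of \eqref{eq:drift} by $-\eta\mu/4$. In all cases it is at most $3\eta\mu/4$. Lemma~\ref{lem:scalar} with $\omega_k=\alpha_k\rho_k$ gives $\limsup_kH_k\le2\epsilon$, and so $\limsup_kW(z_k)\le3\epsilon$. Letting $R$ and $1/\epsilon$ range over the positive integers proves \eqref{eq:main}.

For the last assertion, fix $\bar z=(\bar x,\bar u)\in S$. We construct deterministic points $q_k\to\bar z$ such that $\sum_k\|q_{k+1}-q_k\|<\infty$ and $\alpha_k\langle F_k,z_k-q_k\rangle$ has a summable nonnegative upper bound. If $\rho_k$ is constant, \eqref{eq:fixed} allows $q_k=\bar z$.

If $\bar\rho=0$, discard the finitely many indices with $\rho_k>1/4$. Let $r_k$ be the largest number of the form $2^{-i}$ not exceeding $\sqrt{\rho_k}$. Then $\rho_k\le r_k$. Fix one $u^r\in U_r$ for each such number, and set
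\[
q_k\coloneqq\left(\bar x,\ \bar u+\frac{\rho_k}{r_k}(u^{r_k}-\bar u)\right).
\]
The vectors $u^{r_k}$ are bounded by Proposition~\ref{prop:eq}(a). While $r_k=2^{-i}$, the ratio $\rho_k/r_k$ is nonincreasing and at most $4\cdot2^{-i}$. This block of indices and the jump that ends it therefore contribute at most $C2^{-i}$ to the variation of $q_k$. By \eqref{eq:cancel} and monotonicity of $\Delta$,
\[
\alpha_k\langle F_k,z_k-q_k\rangle\le\alpha_k\rho_k\Delta(\sqrt{\rho_k}),
\]
which is summable by \eqref{eq:point}.

By Lemma~\ref{lem:log}, the increments of the nonnegative sequence $V(z_k-q_k)$ are now bounded above by the terms of a convergent series. The sequence therefore converges, and so does $\|z_k-\bar z\|$. Almost surely, this holds for all $\bar z$ in a countable dense subset of $S$, and hence for all $\bar z\in S$. By \eqref{eq:main}, the iterates have an accumulation point in $S$. For that point the limit of the distance is zero.
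\end{proof}

\subsection{Accuracy of averaged iterates}

The schedule \eqref{eq:schedule} also retains the usual rate for averaged outputs, up to logarithms. Put $A_T\coloneqq\sum_{k<T}\alpha_k$, $D_T\coloneqq1+\sum_{k<T}\alpha_k\rho_k$, and $\tilde x_T\coloneqq A_T^{-1}\sum_{k<T}\alpha_kx_k$.

\begin{corollary}[Objective and feasibility errors]
Under Assumptions~\ref{ass:convex} and~\ref{ass:oracle}, every admissible schedule satisfies
\[
\E\bigl[|f(\tilde x_T)-f_*|+\dist(c(\tilde x_T),-\K)\bigr]\le CD_T/A_T.
\]
For \eqref{eq:schedule}, the right side is $O(T^{-1/2}\log T\log\log T)$.
\end{corollary}

\begin{proof}
Fix $z_*=(x_*,u_*)\in S_0$, and put $Q_k\coloneqq\ell_0(x_k,Z_{\rho_k}(z_k);u_*)-f_*\ge0$. Inequality \eqref{eq:energy} gives $\langle F_k,z_k-z_*\rangle\le\rho_k\Phi_*-Q_k$. Expand $\|z_{k+1}-z_*\|^2$, and use \eqref{eq:moment} and $\prod_k(1+C\alpha_k^2)<\infty$. This yields
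\[
\max_{k\le T}\E\|z_k-z_*\|^2+\sum_{k<T}\alpha_k\E Q_k\le CD_T.
\]
The vector $m_T\coloneqq\sum_{k<T}\alpha_k\E_\xi Z_{\rho_k}(z_k)$ differs from $u_T-u_0$ by a martingale with second moment at most $CD_T$. Hence $\E\|m_T\|\le C\sqrt{D_T}$. Convexity gives $c(\tilde x_T)\preceq m_T/A_T$. Together with $L(\tilde x_T,u_*)\ge f_*$, it also gives
\[
0\le A_T\bigl(f(\tilde x_T)-f_*\bigr)+\langle u_*,m_T\rangle\le\sum_{k<T}\alpha_kQ_k.
\]
Taking expectations proves the bound.
\end{proof}

\section{Failure with an exact Jacobian}\label{sec:example}

The cancellation in Lemma~\ref{lem:cancel} is possible because the bias comes from a convex penalty. If the Jacobian does not belong to the sampled constraint, the bias can instead act as negative damping. Take $n=1$, $\K=\R_+^2$, and
\begin{equation}\label{eq:example}
f(x)=-x+\tfrac12\left[|x|-\tfrac1{20}\right]_+^2,\qquad h_1=x,\qquad h_2\in\{1-3x,\ 5x-9\},
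\end{equation}
where the two values of $h_2$ are equally likely. Then $c(x)=(x,x-4)$, and the unique KKT point is $x_*=0$, $u_*=(1,0)$. With the sampled Jacobian, every schedule in Corollary~\ref{cor:iff} gives convergence to this point.

\begin{proposition}[Persistent error]\label{prop:fail}
Apply \eqref{eq:alg} to \eqref{eq:example} with the exact objective gradient. Let $\hat J_k$ be either the exact Jacobian $(1,1)^\top$ or the Jacobian of an independent sample. Take any admissible schedule with $\rho_k\to0$, and start at index $k_0$ from $x=1/10$, $u=(1,0)$. With probability tending to one as $k_0\to\infty$,
\[
\tfrac1{40}\le\|(x_k,u_{k,1}-1)\|\le\tfrac13\quad\text{for all }k\ge k_0.
\]
\end{proposition}

\begin{proof}
Write $v$ for the first multiplier minus one and $w$ for the second multiplier. Put
\[
a\coloneqq\|(x,v)\|,\qquad g\coloneqq f'(x)+1,\qquad s\coloneqq[w-4\rho]_+.
\]
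We work in $\mathcal B\coloneqq\{a\le1/3,\ 0\le w\le1\}$ with $\rho\le1$. There the first signal equals $1+v+\rho x>0$, and $0\le1-3x\le2$. The conditional mean $F$ of the update direction has dual components
\[
F_v=x,\qquad F_w=\tfrac12(1-3x)+\tfrac12\max\{5x-9,-w/\rho\}.
\]
Thus $F_w$ is bounded, and $F_w\le-1$ when $s>0$. With $b\coloneqq[w+\rho(5x-9)]_+\le s$, we have $2\rho F_w=\rho(1-3x)-w+b$. The second signal therefore has mean $w+\rho F_w=\rho(1-3x)-\rho F_w+b$, and
\[
F_x=-g-v+\rho(2x-1+F_w)-b.
\]

For $\beta=\pm1$, define $H_\beta\coloneqq\frac12a^2+\rho(v-xw+\beta xv)+\frac\beta2s^2$. Direct substitution and $w\le4\rho+s$ give, uniformly on $\mathcal B$,
\[
\langle F,\nabla H_\beta\rangle=-xg+\rho\bigl((2+\beta)x^2-\beta v^2\bigr)+\beta sF_w-xb+O\bigl(\rho(\rho+s+|g|)\bigr).
\]
If $1/40\le a\le1/20$, then $g=0$, and for small $\rho$
\[
\langle F,\nabla H_{-1}\rangle\ge\rho a^2+\tfrac23s-C\rho(\rho+s)\ge0.
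\]
If $1/4\le a\le1/3$, then for small $\rho$
\[
\langle F,\nabla H_1\rangle\le-xg+\rho(4x^2-a^2)-\tfrac23s+C\rho(\rho+s+|g|)\le0.
\]
Indeed, $xg\ge|g|/20$ always holds. Moreover, $4x^2-a^2\le-1/50$ if $|x|\le1/10$, and $xg\ge1/200$ otherwise. Finally, $\langle F,\nabla(s^2/2)\rangle=sF_w\le0$ throughout $\mathcal B$.

Stop the iteration when it first leaves $\mathcal B$. Until then, its steps are $O(\alpha_k)$. Each increment of $H_{\pm1}$ or $s^2/2$ is the sum of $\alpha_k$ times the drift above, a martingale difference of size $O(\alpha_k)$, and a remainder $O(\alpha_k^2+\rho_k-\rho_{k+1})$. By Doob's inequality, the sums of the last two terms over index intervals beyond $k_0$ tend to zero in probability, uniformly in the interval.

Initially $s=0$. It follows that, with probability tending to one, $s$ stays arbitrarily small up to and including the stopping time. On this event $w$ stays below one, and $H_{\pm1}$ are uniformly close to $a^2/2$. An outward passage of $a$ across $[1/4,1/3]$ would raise $H_1$ by a fixed amount. An inward passage across $[1/40,1/20]$ would lower $H_{-1}$ by a fixed amount. The signs of the drifts exclude both.
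\end{proof}

These trajectories stay in $\mathcal B$, so the observation error may be set to zero for $|x|>1$ without changing them. The example then satisfies the hypotheses of \citep[Theorem~5.3]{liu2026}, and recursive estimation converges on it. Vanishing augmentation thus cannot replace the estimator in that wider observation model.

\section{Conclusion}

With a shared constraint sample, the bias of the augmented signal comes from a convex penalty. This structure lets a vanishing augmentation remove the bias while still damping the dynamics, although the two effects have the same order. We characterized the admissible schedules for which this happens and identified the selected solutions. With an exact Jacobian, the structure can be lost and convergence can fail. We have not determined whether the iterates converge to a single point when $S_0$ is not a singleton and \eqref{eq:point} fails.

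\appendix
\section{Proof of Corollary~\ref{cor:point}}

The schedule \eqref{eq:schedule} is admissible. It satisfies $\sum_k\alpha_k\rho_k=\infty$ and $\sum_k\alpha_k\rho_k^{1+\theta}<\infty$ for every $\theta>0$. By Theorem~\ref{thm:main}, it suffices to show that $\Delta(r)\le Cr^\theta$ on $(0,1]$ for some $\theta>0$.

We use the \L ojasiewicz inequality \citep[Theorem~6.4]{bm}. If $a$ and $b$ are continuous subanalytic functions on a compact subanalytic set, and $b$ vanishes wherever $a$ does, then $|b|\le C|a|^\theta$ for some $\theta>0$.

In case (i), the space $\Hs$ is finite dimensional, and $p$ is semialgebraic by the Tarski--Seidenberg theorem. With $\Delta(0)\coloneqq0$, the function $\Delta$ is continuous and semialgebraic on $[0,1]$. Apply the inequality to $a(r)=r$ and $b=\Delta$.

In case (ii), let $x\in X_r$. The feasible points with $f\le f_*+\Phi_*$ form a compact subanalytic set. On it, the inequality applies to $a=f-f_*$ and $b=\dist(\cdot,X^\star)$. By Proposition~\ref{prop:eq}(b), some $x'\in X^\star$ therefore satisfies $\|x-x'\|\le Cr^{\theta_1}$, where $\theta_1>0$.

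Put $N\coloneqq\bar Z_r-h(x)$. Then $N\succeq0$ and $\E_\xi N=-c(x)$. By \eqref{eq:moreau} and Proposition~\ref{prop:eq}(b), $\|N\|\le2\|h(x)\|$ almost surely. Define $N'$ componentwise by
\[
N_i'\coloneqq\begin{cases}N_i+c_i(x)-c_i(x'),&c_i(x')\le c_i(x),\\N_i\,c_i(x')/c_i(x),&c_i(x)<c_i(x')\le0.\end{cases}
\]
Then $N'\succeq0$ and $\E_\xi N'=-c(x')$. Moreover, $\E_\xi|N_i'-N_i|=|c_i(x')-c_i(x)|\le Cr^{\theta_1}$ and $\E_\xi\|N'-N\|^\gamma\le C$. Interpolation between $L^1$ and $L^\gamma$ gives $\|N'-N\|_2\le Cr^\theta$ for some $\theta\in(0,\theta_1]$.

The slack $Z'\coloneqq h(x')+N'$ thus satisfies $(x',Z')\in\Ecal^0$ and $\|Z'-\bar Z_r\|_2\le Cr^\theta$. Since $\Phi_*\le\frac12\|Z'\|_2^2$, inequality \eqref{eq:Delta} yields $\Delta(r)\le Cr^\theta$. \qed

\end{document}
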